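\documentclass[11pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\expect}[1]{\mathbb{E}\left\{ #1 \right\}}
\newcommand{\mydet}[1]{\det\left[ #1 \right]}
\newcommand{\mytr}[1]{\mathrm{Tr}\left[ #1 \right]}
\newcommand{\applyto}[1]{\left\{ #1 \right\}}
\newcommand{\adj}{\mathrm{adj}}
\newcommand{\AND}{\quad \text{and} \quad}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\pp}{\tilde{p}}
\newcommand{\qq}{\tilde{q}}
\newcommand{\arxiv}[1]{\href{https://arxiv.org/abs/#1}{arXiv:#1}}

\title{Finite free point processes, one row at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Marcus determined how the expected characteristic polynomial for the generalized singular values of a pair of matrices evolves under additive noise, and found the equation of motion of its roots. His proof rests on a multivariate convolution theorem and a central limit theorem. We give a short proof that needs neither. Each row gets its own variable, and the noise in that row is averaged out with the rank-one update formula for determinants. Restricting the resulting heat equation to a plane then gives the motion of the roots. The noise may be real or complex, and need only have independent, centered rows with identity covariance. We also give a short direct proof of the convolution theorem, which concerns independent summands, one of them invariant under signed permutations.
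\end{abstract}

\section{Introduction}

Write $\MM_{n,k}$ for the $n \times k$ matrices over $\mathbb{R}$ or $\mathbb{C}$. Following Marcus \cite{ffpp}, we attach to $A \in \MM_{n_1,k}$ and $B \in \MM_{n_2,k}$ the polynomial
\[
p_{A,B}(x,y,z) = \mydet{xI + yA^*A + zB^*B}
\]
and its reversal
\[
q_{A,B}(x,y,z) = y^{n_1} z^{n_2}\, p_{A,B}(x, 1/y, 1/z).
\]
When $A^*A + B^*B$ is invertible, the roots of $p_{A,B}(0,u-1,u)$ are the eigenvalues of $(A^*A+B^*B)^{-1}A^*A$, that is, the squared generalized singular values of the pair. Adding noise of variance $\theta$ to $A$ and $B$ raises three questions:
\begin{description}
\item[1. The polynomial:] What is the expectation of $q$?
\item[2. The roots:] How do the roots of the expectation of $p(0,u-1,u)$ move with $\theta$?
\item[3. The Jacobi process:] How is this motion related to that of the matrix Jacobi process?
\end{description}

The answers make up the main result of \cite{ffpp}. To state it, call a random matrix a \emph{noise matrix} if its rows are independent and each row $\xi$ has finite second moments, with
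\[
\expect{\xi} = 0 \AND \expect{\xi^*\xi} = I.
\]

\begin{theorem}\label{thm:main}
Fix $A \in \MM_{n_1,k}$ and $B \in \MM_{n_2,k}$. Let $X_1$ and $X_2$ be the first $n_1$ and the last $n_2$ rows of a noise matrix $X \in \MM_{n_1+n_2,k}$.
\begin{enumerate}
\item For all real $a$ and $b$,
\begin{equation}\label{eq:heat}
\expect{q_{A+aX_1,\,B+bX_2}} = e^{a^2\partial_x\partial_y + b^2\partial_x\partial_z}\applyto{q_{A,B}}.
\end{equation}
\item For $\theta \geq 0$, put
\[
h(x,u,\theta) = \expect{p_{A+\sqrt{\theta}X_1,\,B+\sqrt{\theta}X_2}(x,u-1,u)}.
\]
Every differentiable path $\lambda(\theta)$ with $h(0,\lambda(\theta),\theta) = 0$ satisfies
\begin{equation}\label{eq:roots}
h_u\,\lambda' = -\big[(n_1-k+1)(\lambda-1) + (n_2-k+1)\lambda\big]\,h_x - \lambda(\lambda-1)\,h_{xu},
\end{equation}
where the partial derivatives of $h$ are evaluated at $(0,\lambda(\theta),\theta)$.
\item Suppose that $A^*A + B^*B = I$ and that $A^*A$ has distinct eigenvalues $\lambda_1,\dots,\lambda_k$. For small $\theta$ these continue to smooth paths of roots of $h(0,\cdot,\theta)$, with initial velocities
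\begin{equation}\label{eq:jacobi}
\lambda_i'(0) = n_1(1-\lambda_i) - n_2\lambda_i + \sum_{j\neq i}\frac{\lambda_i(1-\lambda_j)+\lambda_j(1-\lambda_i)}{\lambda_i-\lambda_j}.
\end{equation}
\end{enumerate}
\end{theorem}

The right side of \eqref{eq:jacobi} is the drift of the eigenvalues of the real matrix Jacobi process \cite{doumerc}. In \cite{ffpp}, the three parts appear as equation (16), in Section~5.1 and in Section~5.2. There the entries of $X$ are independent, identically distributed and symmetric, with variance $1$ and all moments finite. Any such $X$ is a noise matrix.

Our purpose is to give a simpler proof of Theorem~\ref{thm:main}. Part 1 is proved in Section~\ref{sec:rows}, and parts 2 and 3 in Section~\ref{sec:roots}. Section~\ref{sec:conv}, which the proof does not use, gives a short argument for the convolution theorem on which \cite{ffpp} relies.

\subsection{Conventions}

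We put $n = n_1+n_2$ and assume no relation among $n_1$, $n_2$ and $k$. A star denotes the conjugate transpose, and $L\applyto{f}$ is the operator $L$ applied to $f$. Expectations of polynomials are taken coefficient by coefficient. Exponentials of differential operators are defined by their power series, which terminate on polynomials.

The proof of Theorem~\ref{thm:main} uses two textbook identities. For square matrices $K$ and $L$, a column $v$ and a row $w$,
\begin{equation}\label{eq:facts}
\mydet{K + vw} = \mydet{K} + w\,\adj(K)\,v
\AND
\partial_x \mydet{xI+L} = \mytr{\adj(xI+L)},
\end{equation}
where $\adj$ denotes the adjugate.

\subsection{Some earlier work}

The only earlier proof of Theorem~\ref{thm:main} that we know of is the original one. It starts from a convolution theorem \cite[Theorem~4.1]{ffpp} imported from \cite{lg}. That theorem is derived from two averaging theorems, one proved by expanding in minors and the other with mixed discriminants. The polynomial of the noise is then identified by a central limit theorem, the stability of Gaussians under addition, and a comparison of moments. Finally, the operator in \eqref{eq:heat} is transferred from $q$ to $p$, differentiated on monomials, and rearranged with Euler's identity to give \eqref{eq:roots}.

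For a single block ($n_2=0$) there are other routes. Forrester \cite[Proposition~2]{forrester} computed the expected polynomial for a diagonal starting matrix by counting permutations. Cuenca and McSwiggen \cite[Theorem~2.4]{cm} obtained the corresponding heat equation from the coefficients of the rectangular convolution of Gribinski and Marcus \cite{gm}.

Our averaging step is borrowed from Marcus, Spielman and Srivastava \cite[Lemma~4.2]{mss}, who used \eqref{eq:facts} to average independent rank-one terms one at a time, with one auxiliary variable for each. Products of operators $1 \pm \partial_i\partial_j$ are also familiar from the proof of the Heilmann--Lieb theorem by stable polynomials \cite{bb}. Reading off root velocities from a heat equation is classical; see \cite{tao}. What we add are two observations. After reversal, the average over one row is already a heat operator. And the generalized singular values can be read off on a plane on which the heat equation closes.

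\section{A polynomial with one variable for each row}\label{sec:rows}

For $M \in \MM_{n,k}$ with rows $m_1,\dots,m_n$, define
\[
f_M(x,y_1,\dots,y_n) = y_1\cdots y_n\,\mydet{xI + \sum_{j=1}^n \frac{m_j^*m_j}{y_j}}.
\]
Fix $i$, and put $K = xI + \sum_{j\neq i} m_j^*m_j/y_j$ and $c = \prod_{j\neq i} y_j$. Neither involves $y_i$ or $m_i$, and \eqref{eq:facts} gives
\begin{equation}\label{eq:split}
f_M = c\,\big(y_i \mydet{K} + m_i\,\adj(K)\,m_i^*\big).
\end{equation}
Since $i$ was arbitrary, $f_M$ is a polynomial, affine in each $y_i$ and at most quadratic in each row of $M$. In particular, its coefficients are integrable whenever the rows are independent with finite second moments.

\begin{lemma}\label{lem:row}
Let $M$ be fixed, let $s$ be real, and let $\xi$ be a row of a noise matrix. If $M'$ is obtained from $M$ by adding $s\xi$ to row $i$, then
\[
\expect{f_{M'}} = e^{s^2\partial_x\partial_{y_i}}\applyto{f_M}.
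\]
\end{lemma}
\begin{proof}
Since $\xi$ has mean zero and identity covariance,
\[
\expect{(m_i+s\xi)\,\adj(K)\,(m_i+s\xi)^*} = m_i\,\adj(K)\,m_i^* + s^2\,\mytr{\adj(K)}.
\]
By \eqref{eq:split} and \eqref{eq:facts}, therefore,
\[
\expect{f_{M'}} = f_M + s^2 c\,\partial_x\mydet{K} = (1 + s^2\partial_x\partial_{y_i})\applyto{f_M}.
\]
The remaining terms of the exponential vanish because $f_M$ is affine in $y_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Let $M$ be $A$ stacked on $B$, and let $M'$ be $A+aX_1$ stacked on $B+bX_2$. The rows of $X$ are independent, so we may average over them one at a time. The operators in Lemma~\ref{lem:row} commute with expectation and with each other, so
\[
\expect{f_{M'}} = \exp\Big(a^2\partial_x\sum_{i\leq n_1}\partial_{y_i} + b^2\partial_x\sum_{i>n_1}\partial_{y_i}\Big)\applyto{f_M}.
\]
Now set $y_i = y$ for $i \leq n_1$ and $y_i = z$ for $i > n_1$. This turns $f$ into $q$ and, by the chain rule, turns the two sums into $\partial_y$ and $\partial_z$.
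\end{proof}

\section{The point process}\label{sec:roots}

Write $\pp(x,y,z,\theta)$ and $\qq(x,y,z,\theta)$ for the expectations of $p$ and $q$ at the pair $(A+\sqrt{\theta}X_1,\,B+\sqrt{\theta}X_2)$. By \eqref{eq:heat}, these are polynomials in all four variables, and
\begin{equation}\label{eq:qpde}
\qq_\theta = \partial_x(\partial_y+\partial_z)\applyto{\qq}.
\end{equation}

\subsection{The equation of motion}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Let $g(x,u,\theta) = \qq(x,u,u-1,\theta)$. Then \eqref{eq:qpde} gives $g_\theta = g_{xu}$. Since $\pp$ is homogeneous of degree $k$ in $(x,y,z)$, for $u \neq 0,1$ we have
\[
g(x,u,\theta) = w(u)\,h\big(u(u-1)x,\,u,\,\theta\big),
\qquad\text{where}\quad w(u) = u^{n_1-k}(u-1)^{n_2-k}.
\]
At $x=0$, the equation $g_\theta = g_{xu}$ therefore reads
\begin{align}
h_\theta &= \frac{1}{w}\,\partial_u\applyto{u(u-1)\,w\,h_x} \label{eq:divergence}\\
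&= \big[(n_1-k+1)(u-1) + (n_2-k+1)u\big]\,h_x + u(u-1)\,h_{xu}. \notag
\end{align}
The first and last expressions are polynomials, so they agree at $u=0,1$ as well. Differentiating $h(0,\lambda(\theta),\theta)=0$ gives $h_u\lambda' = -h_\theta$, which is \eqref{eq:roots}.
\end{proof}

\subsection{The Jacobi drift}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 3]
If $A^*A+B^*B=I$, then
\[
h(x,u,0) = \mydet{(x+u)I - A^*A} = \prod_j (x+u-\lambda_j).
\]
The roots are simple, so the implicit function theorem provides the smooth paths. At $(0,\lambda_i,0)$ we have $h_x = h_u \neq 0$ and $h_{xu}/h_u = \sum_{j\neq i} 2/(\lambda_i-\lambda_j)$. Thus \eqref{eq:roots} becomes
\[
\lambda_i'(0) = n_1(1-\lambda_i) - n_2\lambda_i + \sum_{j\neq i}\left(2\lambda_i - 1 + \frac{2\lambda_i(1-\lambda_i)}{\lambda_i-\lambda_j}\right).
\]
Putting each summand over the denominator $\lambda_i-\lambda_j$ gives \eqref{eq:jacobi}.
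\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}
Section~5 of \cite{ffpp} also expresses the evolution in terms of $\pp$. We did not need those formulas, but they follow quickly. Reversal matches the monomial $x^iy^jz^l$ of $p$ with the monomial $x^iy^{n_1-j}z^{n_2-l}$ of $q$. By Taylor's formula, $e^{\theta\partial_x\partial_y}$ substitutes $y+\theta\partial_x$ for $y$. Hence $\pp$ is the image of $p_{A,B}$ under the linear map
\[
x^iy^jz^l \mapsto (1+\theta y\partial_x)^{n_1-j}(1+\theta z\partial_x)^{n_2-l}\applyto{x^iy^jz^l}.
\]
Reversal also matches $\partial_y$ on $q$ with $n_1y - y^2\partial_y$ on $p$, and likewise for $z$. So \eqref{eq:qpde} is equivalent to
\begin{align*}
\pp_\theta &= (n_1y+n_2z)\pp_x - y^2\pp_{xy} - z^2\pp_{xz}\\
&= \big[(n_1-k+1)y + (n_2-k+1)z\big]\pp_x + x(y+z)\pp_{xx} + yz(\pp_{xy}+\pp_{xz}),
\end{align*}
where the second line uses Euler's identity $x\pp_{xx}+y\pp_{xy}+z\pp_{xz} = (k-1)\pp_x$, multiplied by $y+z$. At $(y,z)=(-1,0)$ this is the equation $\pp_\theta = -(n_1-k+1)\pp_x - x\pp_{xx}$ for ordinary singular values.
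\end{remark}

\section{The convolution theorem, revisited}\label{sec:conv}

The convolution theorem allows the rows of the perturbation to be dependent, at the price of a symmetry assumption. Call a random pair $(C,D) \in \MM_{n_1,k}\times\MM_{n_2,k}$ \emph{invariant} if it has the same law as $(R_1CQ,\,R_2DQ)$ for all signed permutation matrices $R_1$, $R_2$, $Q$ of the appropriate sizes. This holds when $C$ and $D$ are independent and each is invariant under signed permutations on both sides, as in \cite{ffpp}. It also holds when a fixed pair is multiplied by independent uniform $R_1$, $R_2$, $Q$, as in \cite[Theorem~16]{lg}.

The proof below adapts the expansion in squared minors that Cohen \cite[Section~5]{cohen} used for a Haar orthogonal perturbation of one block. Orthogonality of minors is also the starting point of \cite{lg}. Applying it to the stacked matrix, and recognizing the resulting count as a derivative, makes both averaging theorems of \cite{lg} unnecessary here.

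For a bivariate polynomial $F$, write $\widehat{F} = F(\partial_x\partial_y,\partial_x\partial_z)$. Put $\mu_{i,j} = x^{k-i-j}y^{n_1-i}z^{n_2-j}$.

\begin{theorem}[Marcus]\label{thm:conv}
Let $(A,B)$ and $(C,D)$ be independent random pairs in $\MM_{n_1,k}\times\MM_{n_2,k}$, with $(C,D)$ invariant. Suppose that the expectations of $q_{A,B}$ and $q_{C,D}$ exist and equal $\widehat{F}\applyto{\mu_{0,0}}$ and $\widehat{G}\applyto{\mu_{0,0}}$. Then
\[
\expect{q_{A+C,\,B+D}} = \widehat{F}\,\widehat{G}\applyto{\mu_{0,0}}.
\]
\end{theorem}
\begin{proof}
Stack the pairs into matrices $M$ and $N$, and write $q_M$ for $q_{A,B}$. Let $[M]_{S,T}$ be the minor with rows $S$ and columns $T$, the empty minor being $1$. Say that $(S,T)$ has \emph{type} $(i,j)$ if $S$ has $i$ rows in the upper block and $j$ in the lower block, and $|T|=i+j$. Expanding in principal minors and applying the Cauchy--Binet formula gives
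\begin{equation}\label{eq:cb}
q_M = \sum_{i,j}\ \sum_{(S,T)\text{ of type }(i,j)} \big|[M]_{S,T}\big|^2\,\mu_{i,j}.
\end{equation}
In particular, the hypotheses make all minors of $M$ and $N$ square integrable.

Distinct minors of $N$ are orthogonal in $L^2$: some row or column belongs to just one of them, and negating it preserves the law of $N$. By permutation invariance, the second moment $\mathbb{E}\{|[N]_{I,J}|^2\}$ depends only on the type $(r,s)$ of $(I,J)$. Call it $c_{r,s}$.

Now fix $M$. By multilinearity and Laplace expansion, $[M+N]_{U,V}$ is the sum of the terms $\pm[M]_{S,T}[N]_{I,J}$ over all splittings $U = S\sqcup I$ and $V = T\sqcup J$ with $|I|=|J|$. These terms are orthogonal, so
\[
\expect{\big|[M+N]_{U,V}\big|^2} = \sum \big|[M]_{S,T}\big|^2\,c_{\mathrm{type}(I,J)}.
\]
Insert this into \eqref{eq:cb} for $M+N$. For $(S,T)$ of type $(i,j)$, counting the pairs $(I,J)$ of each type that are disjoint from it shows that the coefficient of $|[M]_{S,T}|^2$ is
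\[
\sum_{r,s} c_{r,s}\binom{n_1-i}{r}\binom{n_2-j}{s}\binom{k-i-j}{r+s}\,\mu_{i+r,j+s} = \widehat{H}\applyto{\mu_{i,j}},
\]
where
\[
H(\alpha,\beta) = \sum_{r,s}\frac{c_{r,s}\,\alpha^r\beta^s}{r!\,s!\,(r+s)!}.
\]
Hence $\expect{q_{M+N}} = \widehat{H}\applyto{q_M}$ for every fixed $M$. Taking $M=0$ shows that $\widehat{H}\applyto{\mu_{0,0}} = \widehat{G}\applyto{\mu_{0,0}}$. Averaging over $M$ then gives
\[
\expect{q_{M+N}} = \widehat{H}\widehat{F}\applyto{\mu_{0,0}} = \widehat{F}\widehat{H}\applyto{\mu_{0,0}} = \widehat{F}\widehat{G}\applyto{\mu_{0,0}}. \qedhere
\]
\end{proof}

\begin{remark}
The independence assumptions are left implicit in \cite[Theorem~4.1]{ffpp}, but some assumption on the joint law of $C$ and $D$ is needed. Take $k=2$ and $n_1=n_2=1$, let $C=D$ be a standard real Gaussian row, and let $A=(1,0)$ and $B=\pm A$. The polynomial $q_{A,B}$ does not depend on the sign. Yet the constant term of $\expect{q_{A+C,B+D}}$ is $0$ for $B=A$ and $4$ for $B=-A$.
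\end{remark}

\section{Conclusion}

The proof accounts for two features of the process noted in \cite{ffpp}. First, the evolution does not depend on the field or on the distribution of the noise, because each row enters \eqref{eq:split} through a single quadratic form. Second, the motion resembles that of the Jacobi process without being equal to it. The Jacobi differential operator with weight $w$ sends $h$ to $w^{-1}\partial_u\applyto{u(u-1)\,w\,h_u}$, and \eqref{eq:divergence} is the same expression with $h_x$ in place of $h_u$. The two agree at $\theta=0$ when $A^*A+B^*B=I$. In general, $h_x$ carries information about $A$ and $B$ that the generalized singular values do not.

\end{document}
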